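\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A Counting Approach To Bandit Subset Selection Under Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of a planner who repeatedly buys from a subset of
agents of unknown quality and must keep their average quality above a
threshold. Deva, Abhishek and Gujar proposed the algorithm DPSS-UCB for this
problem. Their main theorem states that, after $\tau=O(\ln T)$ rounds of
exploration, round $t$ misses the threshold by more than $\epsilon_1$ with
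probability at most $e^{-\epsilon_1^2t}$. This cannot be proved as stated: we
give a counterexample with two agents.

We then prove that the bound is true in summed form. With $n$ agents, the
expected number of such rounds is at most
$n\sum_{t>\tau}e^{-2\epsilon_1^2t}$. For fixed $n$, this doubles the exponent
in the estimate that the authors derive from their theorem. The proof takes a
few lines and uses only Hoeffding's inequality for a fixed number of samples
from one agent.

The same count decides exactly when DPSS-UCB has regret $O(\ln T)$. The
separatedness assumption of the original paper is not sufficient, but it
becomes sufficient after one input of the algorithm is changed.
\end{abstract}

\section{Introduction}
A retailer that buys from many small producers wants a high profit, but also
needs the goods on its shelves to be of acceptable quality on average. It
learns about a producer only by buying from it. Deva, Abhishek and Gujar
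\cite{deva} model this as a combinatorial multi-armed bandit (CMAB) problem in
which the unknown qualities enter both the objective and the constraint.

Their algorithm, DPSS-UCB, first buys from every agent for
$\tau=3\ln T/(2\epsilon_2^2)$ rounds, where $T$ is the horizon. From then on
it optimizes with upper confidence bounds (UCBs) $u_i^t$ in place of the
qualities, and with the quality threshold raised from $\alpha$ to
$\alpha+\epsilon_2$. Let $S^t$ be the subset chosen in round $t$ and
$q_{av}^t$ its true average quality. Their main theorem
\cite[Theorem 2]{deva} asserts that, for $t>\tau$ and a tolerance
$\epsilon_1>0$,
\begin{equation}\label{eq:claim}
\PP\Big(q_{av}^t<\alpha-\epsilon_1\ \Big|\
\frac1{|S^t|}\sum_{i\in S^t}u_i^t\ge\alpha+\epsilon_2\Big)
\le e^{-\epsilon_1^2t}.
\end{equation}
They sum this over $t$ to bound the expected number of failures by
$O(T^{-a})$, where $a=3\epsilon_1^2/(2\epsilon_2^2)$. They also assert
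$O(\ln T)$ regret under a separatedness assumption \cite[Theorem 5]{deva}.

Our aim is a simpler proof of these guarantees. However,
\emph{inequality \eqref{eq:claim} and the regret theorem are both false as
stated}, so what we prove are corrected versions. They rest on one
observation. A bad choice must contain an overestimated agent, and choosing
that agent updates its estimate. Hence each estimate can be blamed for at most
one round.

Our contributions are the following:
\begin{itemize}
\item We give a short proof of a summed form of \eqref{eq:claim}, for the
unchanged algorithm and every instance (Theorem \ref{thm:main}). It improves
$O(T^{-a})$ to $O(nT^{-2a})$.
\item We refute \eqref{eq:claim}, even with any other prefactor and
exponential rate (Proposition \ref{prop:false}). We also show that the
exponent $2a$ is sharp as $\epsilon_1\to0$.
\item We show that the regret is logarithmic if some optimal subset clears the
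raised threshold, and linear otherwise (Theorem \ref{thm:regret}). If the
threshold is not raised, the regret is logarithmic under the original
assumption (Corollary \ref{cor:repair}).
\end{itemize}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:known} sets
up the offline problem, Section \ref{sec:unknown} contains the results and
their proofs, and Section \ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}
The index used here descends from UCB1 \cite{auer} and its combinatorial
version CUCB \cite{cucb}, and our regret bound uses their optimism argument.
Counting rounds by an arm's number of samples is also a standard device.
Garivier and Capp\'e \cite[Lemma 7]{klucb} use it for single arms, and Wang
and Chen \cite{cts} use it for CMAB. Lemma \ref{lem:count} below is an
instance of it, and we claim no novelty for the device itself. That UCB
sampling leads to polynomially rather than exponentially small error
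probabilities is known in pure exploration \cite{bubeck}.

Constraints that depend on unknown qualities appear in the assured accuracy
bandits of Jain et al.\ \cite{jain}. For single arms, Chen, Gangrade and
Saligrama \cite{safe} obtain logarithmic regret by being optimistic about both
reward and feasibility. They also point out that a feasibility test which
often rejects the optimal arm causes linear regret. Theorem \ref{thm:regret}
and Corollary \ref{cor:repair} apply these two ideas to subsets.

The closest work is \cite{deva} itself, from which we take the model, the
algorithm, and the remark that confidence radii are at most $\epsilon_2$ after
exploration. Its analysis applies concentration to an average over a random
subset with random sample sizes, and then imports the regret proof of
\cite{cucb}. Solanki et al.\ \cite{solanki} quote the quality theorem and
write out the auxiliary counters of \cite{cucb} for a federated version. One
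lemma replaces both of these arguments here. We know of no other proof, and no
earlier correction, of the results of \cite{deva}.

\section{Subset Selection With Known Qualities}\label{sec:known}
\subsection{Model and Notations}
\begin{enumerate}
\item The agents are $N=\{1,\dots,n\}$. Agent $i$ has quality $q_i\in[0,1]$
and cost $c_i$. As in \cite{deva}, capacities are taken to be one.
\item A \emph{super-arm} is a subset $S\subseteq N$. Its utility under a
vector $v\in\mathbb R^n$ is $r_v(S)=\sum_{i\in S}(Rv_i-c_i)$, where $R>0$.
\item $S$ is \emph{feasible} if it satisfies the quality constraint (QC)
$\sum_{i\in S}(q_i-\alpha)\ge0$. It is \emph{optimal} if it maximizes $r_q$
among feasible super-arms.
\item $S$ is \emph{incorrect} if it is nonempty and its average quality is
less than $\alpha-\epsilon_1$.
\end{enumerate}

\subsection{Offline Solvers}
Given a vector $v$ and a threshold $\theta$, call $S$ \emph{admissible} if
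$\sum_{i\in S}(v_i-\theta)\ge0$. A \emph{solver} returns an admissible
super-arm. It is \emph{exact} if that super-arm maximizes $r_v$ among the
admissible ones. DPSS is the exact solver of \cite{deva}; its implementation
plays no role below.

\section{Subset Selection With Unknown Qualities}\label{sec:unknown}
\subsection{Additional Notations}
\begin{itemize}
\item The $j$th selection of agent $i$ reveals $X_i^j$, where
$X_i^1,X_i^2,\dots$ are independent Bernoulli variables with mean $q_i$. We
write $\bar X_i(w)$ for the mean of the first $w$ of them.
\item $w_i^t$ is the number of selections of agent $i$ before round $t$.
\item The UCB of agent $i$ in round $t$ is
$u_i^t=\bar X_i(w_i^t)+\sqrt{3\ln t/(2w_i^t)}$.
\end{itemize}
We use Hoeffding's inequality \cite{hoeffding}: for a fixed integer $w\ge1$
and $x\ge0$, each of the events $\bar X_i(w)-q_i\ge x$ and
$\bar X_i(w)-q_i\le-x$ has probability at most $e^{-2wx^2}$.

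\subsection{SS-UCB}
Fix $T\ge2$ and $\epsilon_2>0$, and let $\tau=3\ln T/(2\epsilon_2^2)$.
Following the pseudocode in \cite{deva}, we number the rounds $t=0,\dots,T$.
The algorithm SS-UCB has two phases:
\begin{enumerate}
\item For $t\le\tau$, select $S^t=N$.
\item For $t>\tau$, select the super-arm $S^t$ that the solver returns on the
vector $u^t$ and the threshold $\alpha+\epsilon_2$.
\end{enumerate}
With an exact solver this is DPSS-UCB. The second phase starts in round
$m=\lfloor\tau\rfloor+1$, and throughout it $\tau<w_i^t\le t$. Note that the
conditioning event in \eqref{eq:claim} says only that $S^t$ is nonempty.

\subsection{Ensuring Quality Constraints}
\begin{theorem}\label{thm:main}
For SS-UCB with any solver, every $\epsilon_1>0$ and every $h\le T$,
\[
\sum_{\tau<t\le h}\PP(S^t\text{ is incorrect})
\le n\sum_{\tau<t\le h}e^{-2\epsilon_1^2t}.
\]
\end{theorem}

For $\delta>0$, call a round $t>\tau$ \emph{$\delta$-inflated} if
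$u_i^t-q_i\ge\delta$ for some $i\in S^t$. Put $b(w)=\sqrt{3\ln T/(2w)}$ and
$x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:count}
However the super-arms are chosen in the second phase, for $h\le T$ the
expected number of $\delta$-inflated rounds in $(\tau,h]$ is at most
\[
n\sum_{\tau<w\le h}\exp\big(-2w\,(\delta-b(w))_+^2\big).
\]
\end{lemma}
\begin{proof}
In a $\delta$-inflated round $t\le h$, pick $i\in S^t$ with
$u_i^t-q_i\ge\delta$, and charge the round to the pair $(i,w)$, where
$w=w_i^t$. Then $\tau<w\le h$ and
\begin{equation}\label{eq:pair}
\bar X_i(w)-q_i\ge\delta-b(w).
\end{equation}
Selecting $i$ increases its count, so no pair is charged twice. The number of
these rounds is therefore at most the number of pairs $(i,w)$ with
$\tau<w\le h$ that satisfy \eqref{eq:pair}. Take expectations and apply
Hoeffding's inequality to each fixed pair, using the trivial bound $1$ when
$\delta<b(w)$.
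\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $S^t$ is incorrect, its UCBs average at least $\alpha+\epsilon_2$ and its
qualities average less than $\alpha-\epsilon_1$. So round $t$ is
$(\epsilon_1+\epsilon_2)$-inflated. Apply Lemma \ref{lem:count}, noting that
$b(w)\le b(\tau)=\epsilon_2$ for $w>\tau$.
\end{proof}

Since $e^{-\epsilon_1^2\tau}=T^{-a}$, summing the geometric series gives a
guarantee for all rounds at once:
\begin{equation}\label{eq:all}
\PP(S^t\text{ is incorrect for some }t>\tau)
\le\sum_{\tau<t\le T}\PP(S^t\text{ is incorrect})
\le\frac{n\,T^{-2a}}{1-e^{-2\epsilon_1^2}}.
\end{equation}
Moreover, once $T^a\ge n$ we have
$ne^{-2\epsilon_1^2t}\le e^{-\epsilon_1^2t}$ for all $t>\tau$. For such $T$,
Theorem \ref{thm:main} gives every bound that would follow from summing
\eqref{eq:claim} over an initial stretch of the second phase.

\subsection{Limits of the Quality Guarantee}
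We now show that the summation in Theorem \ref{thm:main} cannot be removed.

\begin{proposition}\label{prop:false}
Run DPSS-UCB with $q=(1,\frac14)$, $c=(0,0)$, $R=1$, $\alpha=\frac34$ and
$\epsilon_1=\epsilon_2=\frac1{10}$. Then $S^t$ is never empty, and for every
large $T$ there is a deterministic round $t_*$ with
$\max\{\tau,T^{1/9}\}<t_*\le T$ such that
\[
\PP(S^{t_*}\text{ is incorrect})\ge\tfrac14T^{-208}.
\]
Hence \eqref{eq:claim} fails for all large $T$, even with its right side
replaced by $Ce^{-\lambda t}$ for any constants $C,\lambda>0$.
\end{proposition}
\begin{proof}
Here $\tau=150\ln T$, so $m>100$. Take $T\ge m$. In the second phase
$u_1^t>1$ and $u_2^t>0$, and the solver's threshold is $0.85$. It therefore
returns $\{1,2\}$ if $u_1^t+u_2^t\ge1.7$, and $\{1\}$ otherwise. The super-arm
$\{1,2\}$ is incorrect, since its average quality is $0.625<0.65$.

Let $k=\lceil0.61m\rceil$, so that $0.61\le k/m\le0.62$. Let $E$ be the event
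$\bar X_2(m)=k/m$. Every sequence of $m$ outcomes of agent 2 has probability
at least $4^{-m}$, so
\[
\PP(E)\ge4^{-m}\ge\tfrac14T^{-150\ln4}\ge\tfrac14T^{-208}.
\]
On $E$, up to and including the first round of the second phase that selects
agent 2, the sum $u_1^t+u_2^t$ equals the deterministic quantity
\[
g(t)=1+\frac km+\sqrt{\frac{3\ln t}{2t}}+\sqrt{\frac{3\ln t}{2m}}.
\]
If $\tau<t\le T^{1/9}$, each square root is at most $1/30$, so
$g(t)\le1.62+1/15<1.7$. On the other hand, $\tau/m>0.99$ gives
$g(T)\ge1.61+0.1\sqrt{\tau/m}>1.7$. Let $t_*$ be the first integer $t>\tau$
with $g(t)\ge1.7$. Then $T^{1/9}<t_*\le T$, and $S^{t_*}=\{1,2\}$ on $E$.

Finally, the conditioning event in \eqref{eq:claim} has probability one, and
$Ce^{-\lambda t_*}\le C\exp(-\lambda T^{1/9})=o(T^{-208})$.
\end{proof}

The example locates an error in \cite[Lemma 4]{deva}. There, Hoeffding's
inequality is applied to the average of the selected agents' empirical means,
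with $\sum_{i\in S^t}w_i^t$ as the sample size. But that average weights the
agents equally, however unequal their counts are. The $t$ samples of agent 1
do not reduce the error in the $O(\ln T)$ samples of agent 2.

Two more examples, also for DPSS-UCB with zero costs, account for the other
features of Theorem \ref{thm:main}.
\begin{enumerate}
\item \emph{The conditioning must go, and the bound must depend on $n$.} Keep
$\alpha,\epsilon_1,\epsilon_2$ as above, and take $n$ independent agents of
quality $\frac14$. Every nonempty super-arm is incorrect. Also, $S^m$ is
nonempty whenever some agent has $\bar X_i(m)=1$. So for $t=m$ the conditional
probability in \eqref{eq:claim} equals $1$. The unconditional probability is
at least $1-(1-4^{-m})^n$, which tends to $1$ as $n\to\infty$.

\item \emph{The exponent in \eqref{eq:all} is sharp as $\epsilon_1\to0$.} For
small $\epsilon_1$, take one agent of quality $\frac12$, with
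$\alpha=\frac12+\epsilon_1+\epsilon_1^2$, and put
$x=\epsilon_1+2\epsilon_1^2$. Selecting the agent is incorrect. Suppose that
$\bar X_1(m)\ge\frac12+x$ and $T$ is large. If the agent is not selected in
rounds $m,\dots,T-1$, then
$u_1^T\ge\alpha+\epsilon_1^2+\epsilon_2\sqrt{\tau/m}\ge\alpha+\epsilon_2$, and
it is selected in round $T$. By Stirling's formula,
$\PP(\bar X_1(m)\ge\frac12+x)=e^{-(I(x)+o(1))m}$, where
\[
I(x)=(\tfrac12+x)\ln(1+2x)+(\tfrac12-x)\ln(1-2x)=2x^2+O(x^4).
\]
So the left side of \eqref{eq:all} is at least
$T^{-2a(1+O(\epsilon_1))-o(1)}$ as $T\to\infty$.
\end{enumerate}

\subsection{Regret Analysis of DPSS-UCB}
The \emph{gap} of a feasible super-arm is the optimal utility minus its own.
Let $L$ be the largest gap. As in \cite{deva}, a round costs the gap of $S^t$
if $S^t$ is feasible, and $L$ otherwise. Let $Reg(T)$ be the total cost, and
$Reg_u(T)$ the part incurred in feasible rounds after $\tau$. If $L=0$ there
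is no regret, so we assume $L>0$ and let $\Delta$ be the smallest positive
gap.

\begin{definition}[\cite{deva}]
The qualities are \emph{$\epsilon$-separated} if no nonempty super-arm has
average quality in $(\alpha-\epsilon,\alpha)$.
\end{definition}

The claim of \cite[Theorem 5]{deva} is that $\epsilon_1$-separatedness makes
$Reg_u(T)$ logarithmic in expectation. This assumption leaves room below
$\alpha$, whereas the algorithm needs room above $\alpha$.

Take $h=T$ in Lemma \ref{lem:count}. For $w>6\ln T/\delta^2$ we have
$b(w)<\delta/2$, so the summand is at most $e^{-w\delta^2/2}\le T^{-3}$. The
other summands are at most $1$. Thus the expected number of $\delta$-inflated
rounds is at most
\begin{equation}\label{eq:K}
K(\delta)=n\Big(\frac{6\ln T}{\delta^2}+\frac1{T^2}\Big).
\end{equation}

\begin{theorem}\label{thm:regret}
Fix an instance and $\epsilon_2>0$, and run DPSS-UCB.
\begin{enumerate}
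\item[(i)] If some optimal super-arm $S^\star$ satisfies
$\sum_{i\in S^\star}(q_i-\alpha-\epsilon_2)\ge0$, then with
$\delta=\min\{\epsilon_2,\Delta/(nR)\}$,
\[
\EE[Reg(T)]\le L\big(m+2n+K(\delta)\big)=O(\ln T).
\]
\item[(ii)] Otherwise, $\EE[Reg(T)]\ge\EE[Reg_u(T)]\ge\Delta T-O(\ln T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Call a round $t>\tau$ \emph{optimistic} if $u_i^t\ge q_i$ for all $i$. By
Hoeffding's inequality and a union bound over $i$ and the at most $t$ values
of $w_i^t$, round $t$ fails to be optimistic with probability at most
$nt\cdot t^{-3}$. These probabilities sum to less than $2n$.

Every round costs at most $L$. By \eqref{eq:K}, it remains to show that an
optimistic round with positive cost is $\delta$-inflated. If $S^t$ is
infeasible, its qualities average less than $\alpha$ and its UCBs at least
$\alpha+\epsilon_2$, so the round is $\epsilon_2$-inflated. Suppose that $S^t$
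is feasible. Optimism makes $S^\star$ admissible, so
\[
r_{u^t}(S^t)\ge r_{u^t}(S^\star)\ge r_q(S^\star)\ge r_q(S^t)+\Delta .
\]
Hence $R\sum_{i\in S^t}(u_i^t-q_i)\ge\Delta$, and the round is
$\Delta/(nR)$-inflated.

(ii) Now every optimal super-arm is nonempty and has average quality below
$\alpha+\epsilon_2$. The same holds for every infeasible super-arm. There are
finitely many of these, so their averages are all at most
$\alpha+\epsilon_2-\gamma$ for some $\gamma>0$ independent of $T$. A round
after $\tau$ that selects one of them is $\gamma$-inflated. Every other round
after $\tau$ is feasible and costs at least $\Delta$. Therefore
$\EE[Reg_u(T)]\ge\Delta(T-\tau-K(\gamma))$.
\end{proof}

For a counterexample to \cite[Theorem 5]{deva}, change $q_2$ to $0.6$ in
Proposition \ref{prop:false}. The nonempty super-arms have average qualities
$1$, $0.6$ and $0.8$, so the instance is $\epsilon_1$-separated. The only
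optimal super-arm is $\{1,2\}$, and its average $0.8$ is below $0.85$. By part
(ii), $\EE[Reg_u(T)]\ge0.6\,T-O(\ln T)$.

The remedy is to keep the exploration phase but not raise the threshold.

\begin{corollary}\label{cor:repair}
Run DPSS-UCB with the same $\tau$, but give the solver the threshold $\alpha$.
If the qualities are $\epsilon_1$-separated, then with
$\delta=\min\{\epsilon_1,\Delta/(nR)\}$,
\[
\EE[Reg(T)]\le L\big(m+2n+K(\delta)\big)=O(\ln T).
\]
If also $\epsilon_2\le\epsilon_1/2$, then with probability at least $1-n/T^2$
every round after $\tau$ satisfies the QC exactly.
\end{corollary}
\begin{proof}
By separatedness, an infeasible super-arm has average quality at most
$\alpha-\epsilon_1$. So a round after $\tau$ that selects one is
$\epsilon_1$-inflated. In an optimistic round, every optimal super-arm is
admissible. With these two facts, the proof of Theorem \ref{thm:regret}(i)
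gives the regret bound. If $\epsilon_2\le\epsilon_1/2$, then
$\tau\ge6\ln T/\epsilon_1^2$. Each summand in the bound of Lemma
\ref{lem:count} on $\epsilon_1$-inflated rounds is then at most $T^{-3}$, so
the expected number of infeasible rounds after $\tau$ is at most $n/T^2$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}
We showed that the quality guarantee of \cite{deva} fails round by round but
holds in summed form, with a doubled exponent and a factor $n$. The proof
charges each failure to one agent and one sample count. The same count
separates the instances with logarithmic regret from those with linear regret,
and shows how to repair the algorithm.

Theorem \ref{thm:main} does not need an exact solver, so it also covers any
greedy solver that respects the threshold. It would be useful to carry the
count over to the federated setting of \cite{solanki}, whose quality guarantee
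is quoted from \eqref{eq:claim}.

\begin{thebibliography}{10}
\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem{bubeck}
S.~Bubeck, R.~Munos, and G.~Stoltz.
Pure exploration for multi-armed bandit problems.
arXiv:0802.2655, 2008.

\bibitem{safe}
T.~Chen, A.~Gangrade, and V.~Saligrama.
Strategies for safe multi-armed bandits with logarithmic regret and risk.
In \emph{ICML}, pages 3123--3148, 2022. arXiv:2204.00706.

\bibitem{cucb}
W.~Chen, Y.~Wang, and Y.~Yuan.
Combinatorial multi-armed bandit: General framework and applications.
In \emph{ICML}, pages 151--159, 2013.

\bibitem{deva}
A.~Deva, K.~Abhishek, and S.~Gujar.
A multi-arm bandit approach to subset selection under constraints.
arXiv:2102.04824, 2021. Extended abstract in \emph{AAMAS} 2021.
Statement numbers refer to the arXiv version.

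\bibitem{klucb}
A.~Garivier and O.~Capp\'e.
The KL-UCB algorithm for bounded stochastic bandits and beyond.
In \emph{COLT}, 2011. arXiv:1102.2490.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{jain}
S.~Jain, S.~Gujar, S.~Bhat, O.~Zoeter, and Y.~Narahari.
A quality assuring, cost optimal multi-armed bandit mechanism for
expertsourcing.
\emph{Artificial Intelligence}, 254:44--63, 2018.

\bibitem{solanki}
S.~Solanki, S.~Kanaparthy, S.~Damle, and S.~Gujar.
Differentially private federated combinatorial bandits with constraints.
In \emph{ECML PKDD}, 2022. arXiv:2206.13192.

\bibitem{cts}
S.~Wang and W.~Chen.
Thompson sampling for combinatorial semi-bandits.
In \emph{ICML}, 2018.
\end{thebibliography}
\end{document}
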